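# The Minimum Risk Over All Sampling Distributions, Truncation And Subsample Sizes In A Big Data Linear Regression Model

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

The A-optimal sampling distribution minimizes a first-order approximation to the mean squared error of the weighted subsampling least squares estimator. For $r$ draws from $n$ data points this approximation has order $1/r$. We minimize the mean squared error itself, with the squared error capped at one, over all sampling distributions. The dimension is fixed, and the covariates are in general position with norms bounded away from zero and infinity. The errors have finite variance and a bounded density that is continuous and positive at zero.

For $\log n\ll r$ and $\log r\ll\sqrt n$, the minimum is asymptotic to $C(\log r)^2/(n^2r)$, and we identify $C$. It is attained asymptotically by an oracle distribution on $O(\log r)$ points close to the fitted hyperplane. If every probability must be at least $L/n$, with $L\le1/2$, the minimum has order $\min\{1/r,\ rL+(\log r)^2/(n^2r)\}$. The A-optimal value cannot be improved when $r^2L\to\infty$, and it is too large by an unbounded factor when $r^2L\to0$. At a fixed confidence level of 95% or more, the smallest subsample size with margin of error $\epsilon$ is bounded in probability if and only if $n\epsilon$ is bounded away from zero.

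**Keywords** A-optimality; Least squares estimator; Lower bound; Random subset sum; Sample size determination; Truncation

## 1 Introduction

Consider the linear model
$$y_i=\beta^\top x_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with a nonrandom design $X=(x_1,\dots,x_n)^\top$ of rank $p$ and i.i.d. errors. Denote the least squares estimator (LSE) by $\hat\beta_{\rm ols}$ and its residuals by $\hat\varepsilon_i$. Given a distribution $\pi=(\pi_1,\dots,\pi_n)$, draw $r$ indices $I_1,\dots,I_r$ independently from $\pi$. The selected rows $(X^*,y^*)$ give the Hansen–Hurwitz estimator
$$\hat\beta_r^*=(X^{*\top}W^*X^*)^{-1}X^{*\top}W^*y^*,\qquad W^*={\rm diag}(1/r\pi_{I_j}).\tag{2}$$

Zhang, Tan and Peng (2023)[18] showed that the trace of the first-order covariance of $\hat\beta_r^*$ is minimized by the A-optimal distribution $\hat\pi_2$, given by
$$\hat\pi_{2,i}\propto\|(X^\top X)^{-1}x_i\|\,|\hat\varepsilon_i|.$$
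This distribution favors points far from the fitted hyperplane. They proposed truncating it from below at $L/n$, and they asked when the subsample size needed for a given margin of error (MOE) stays bounded as $n$ grows.

The first-order covariance is derived under regularity conditions on $\pi$, so it need not describe the best $\pi$. We keep the estimator (2) and the independent draws, and optimize the actual error over every $\pi$. For fixed $p$, bounded covariates in general position and errors with a regular density, we obtain three results. The first two concern the capped mean squared error for $\log n\ll r$ and $\log r\ll\sqrt n$.

1. The minimum is asymptotic to $C(\log r)^2/(n^2r)$ (Theorem 1). Thus $\hat\pi_2$ can be improved by a factor of order $n^2/(\log r)^2$, by sampling the points that it avoids.
2. Truncation restores A-optimality at the threshold $L\asymp r^{-2}$ (Theorem 2). Above this threshold, the A-optimal value is a lower bound for every distribution that respects the floor.
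3. At confidence levels of at least 95%, the smallest subsample size with MOE $\epsilon$ is bounded in probability exactly when $1/(n\epsilon)$ is bounded. Theorem 3 also gives its rate of growth.

The rate in the first result has a simple explanation. If $\pi$ is supported on a set $S$, then $\hat\beta_r^*$ fluctuates around the LSE computed from $S$. Choosing $S$ among the $m$ smallest residuals makes the fluctuations of order $m/(n\sqrt r)$. The bias must then be cancelled to relative precision $r^{-1/2}$, and there are enough subsets for this once $m$ has order $\log r$. The lower bound has to show that no other distribution does better, including those that place very large weights on rarely drawn points.

Minimizing the first-order covariance is the standard route to optimal subsampling. See Zhu, *et al.* (2015)[19], Wang, *et al.* (2018)[15], Ai, *et al.* (2021)[1] and Wang, *et al.* (2022)[16]. Wang and Xi (2026)[17] obtained second-order corrections for regular Poisson sampling rules learned from a pilot. Kolossov, *et al.* (2023)[9] improved on unbiased response-free subsampling by departing from inverse probability weights. Mixing with the uniform distribution is the defensive device of Hesterberg (1995)[7]. We know of no earlier result on the minimum over all $\pi$ for the estimator (2).

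The gain from a well-chosen deterministic subset is known. Ma, *et al.* (2018)[12] and Barak-Pelleg and Berend (2026)[3] showed that a teacher who knows a location parameter can select a few observations whose mean is very close to it. Hanneke, *et al.* (2025)[6] showed that $2p$ freely weighted points reproduce the LSE, and Borodow (2026)[5] studied worst-case constants for unweighted selection. In (2) the multiplicities are random and the weights are tied to the probabilities, so those results do not give its minimum risk.

Our counting arguments belong to the theory of random subset sums. See Karmarkar, *et al.* (1986)[8], Lueker (1998)[11], Turner, *et al.* (2020)[14] and Becchetti, *et al.* (2022)[4]. Here the summands are dependent residuals, and the subset must also have the best possible sampling variance.

Section 2 gives the minimum risk and the effect of truncation, and Section 3 treats subsample sizes. Section 4 reduces arbitrary distributions to subsets of the data. Sections 5–7 prove the theorems.

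## 2 The optimal distributions and truncation

### 2.1 Conditions

Write $P^*$ and $E^*$ for probability and expectation given the data. Let $b=\hat\beta_r^*-\hat\beta_{\rm ols}$, with $\|b\|=\infty$ if $X^{*\top}W^*X^*$ is singular. Define
$${\rm Risk}(\pi)=E^*\min(1,\|b\|^2),\qquad \mathcal R(r,L)=\inf\{{\rm Risk}(\pi):\ \min_i\pi_i\ge L/n\}.$$
The distribution $\pi$ may depend on the data in any way. The cap limits the effect of singular and nearly singular subsamples. Our lower bounds hold a fortiori without it.

The dimension $p$ is fixed and $n\to\infty$. We assume the following.

(M1) There is a constant $K$ with $K^{-1}\le\|x_i\|\le K$ for all $i$. The empirical distribution of the $x_i$ converges weakly to a law $\mu$ such that $\mu\{x:v^\top x=0\}=0$ for all $v\ne0$.

(M2) The errors have mean zero, finite variance and a bounded density $f$ that is continuous and positive at zero.

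Condition (M1) covers the sample mean, and polynomial or trigonometric regression at equispaced points of an interval. It excludes unbounded and categorical covariates. Condition (M2) covers normal and logistic errors.

Put
$$\Gamma=\int xx^\top d\mu,\qquad a_0=E|\varepsilon_1|\int\|\Gamma^{-1}x\|\,d\mu .$$
The trace of the first-order covariance under $\hat\pi_2$ is $(a_0^2+o_P(1))/r$. We write $A_n\asymp_PB_n$ if both $A_n/B_n$ and $B_n/A_n$ are $O_P(1)$. The abbreviation "w.h.p." means with probability tending to one.

### 2.2 The minimum risk

Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\mathbb R$, and let $h(t)=-t\log t-(1-t)\log(1-t)$. A *profile* is a Borel function $\phi(x,z)\in[0,1]$ that vanishes for $|z|$ large and has $\int\phi\,d\nu>0$. It specifies the fraction of points retained at covariate $x$ and rescaled residual $z$. Set
$$M_\phi=\int\phi\,xx^\top d\nu,\qquad J(\phi)=\int\phi\,|z|\,\|M_\phi^{-1}x\|\,d\nu,\qquad H(\phi)=\int h(\phi)\,d\nu,$$
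and
$$\kappa=\inf\{J(\phi)/H(\phi):\ H(\phi)>0\}.\tag{3}$$
The matrix $M_\phi$ is positive definite by (M1). The functional $J$ measures sampling error, and $H$ measures how many subsets have the profile.

**Theorem 1.** *Assume (M1)–(M2), $r/\log n\to\infty$ and $\log r=o(\sqrt n)$. Then*
$$\frac{n^2r}{(\log r)^2}\,\mathcal R(r,0)\longrightarrow\Big(\frac{p\kappa}{2f(0)}\Big)^2\quad\text{in probability}.$$
*The limit is the same if the infimum is restricted to distributions with all $\pi_i>0$.*

To evaluate the constant, let
$$F(s)=\int_0^\infty\log(1+e^{s-z})\,dz,\qquad \omega=\min_{s>0}F(s)/s\approx1.705.$$

**Proposition 1.** *Under (M1),*
$$\frac1{2\omega K^3}\le\kappa\le\frac1{2\omega}\int\|\Gamma^{-1}x\|\,d\mu.$$
*If $\Gamma=I$ and $\|x\|^2=p$ for $\mu$-almost all $x$, then $\kappa=\sqrt p/(2\omega)$.*

**Example 1.** Take the sample mean, or covariates uniform on the sphere of radius $\sqrt p$, with standard normal errors. The A-optimal value is about $0.637\,p/r$. The minimum risk is about $0.135\,p^3(\log r)^2/(n^2r)$.

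**Remark 1.** Like $\hat\pi_2$, the distribution constructed for Theorem 1 uses the full-sample residuals. The theorem determines the limit of what the choice of $\pi$ can achieve. It does not give a faster way of computing the LSE.

### 2.3 Truncation

**Theorem 2.** *Assume the conditions of Theorem 1, and let $L=L_n\in[0,1/2]$ be nonrandom.*

1. *We have*
$$\mathcal R(r,L)\asymp_P\min\Big\{\frac1r,\ rL+\frac{(\log r)^2}{n^2r}\Big\}.$$
*In particular, $r\mathcal R(r,L)\to0$ in probability if $r^2L\to0$.*
2. *If $r^2L\to\infty$, then $r\mathcal R(r,L)\ge a_0^2-o_P(1)$. If also $L\to0$, then $r\mathcal R(r,L)\to a_0^2$ in probability. This limit is attained by $\pi_i=(1-L')\hat\pi_{2,i}+L'/n$, where $L'=\max(L,r^{-1/4})$.*
3. *The untruncated A-optimal distribution satisfies $r\,{\rm Risk}(\hat\pi_2)\ge a_0^2-o_P(1)$.*

**Remark 2.** Part 2 justifies A-optimality in terms of the actual risk. The competing distributions need not satisfy a Lindeberg or moment condition, and they need not give asymptotically normal estimators. By part 1, the condition on $L$ cannot be relaxed to any smaller order than $r^{-2}$.

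## 3 Sample size determination and boundedness

Define the smallest subsample size with MOE $\epsilon$ at level $1-\alpha$ by
$$r_n(\epsilon,\alpha)=\min\{r:\ P^*(\|b\|\le\epsilon)\ge1-\alpha\text{ for some }\pi\}.$$

**Theorem 3.** *Assume (M1)–(M2). Fix $0<\alpha\le0.05$, let $\epsilon_n>0$ be nonrandom, and put $\Lambda_n=1/(n\epsilon_n)$.*

1. *If $\Lambda_n\to\infty$ and $\log\Lambda_n=o(\sqrt n)$, then $r_n(\epsilon_n,\alpha)\asymp_P\Lambda_n^2(\log\Lambda_n)^2$.*
2. *We have $r_n(\epsilon_n,\alpha)=O_P(1)$ if and only if $\Lambda_n$ is bounded.*

For comparison, the normal approximation under $\hat\pi_2$ prescribes a subsample size of order $\epsilon_n^{-2}$. At $\epsilon_n=1/n$ this is $n^2$, whereas a bounded size is enough.

**Remark 3.** We have not optimized the value $0.05$, but some restriction on $\alpha$ is necessary. For the sample mean, take two residuals of opposite signs and nearly equal magnitudes, and sample them with probabilities proportional to their magnitudes. With $r=2$ this gives $b=0$ with probability close to $1/2$.

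## 4 Proof for the reduction to subsets

The results of this section are nonasymptotic and do not use (M1)–(M2). Put $g_i=x_i\hat\varepsilon_i$ and $\lambda_i=r\pi_i$, and define
$$Z_j=\frac{g_{I_j}}{\lambda_{I_j}},\quad t_j=\frac{\|x_{I_j}\|^2}{\lambda_{I_j}},\quad V=\sum_{j=1}^rZ_j,\quad G=X^{*\top}W^*X^*,\quad T={\rm Tr}\,G=\sum_{j=1}^rt_j.$$
Then $b=G^{-1}V$ when $G$ is invertible, and always $\|V\|\le T\|b\|$.

For a set $S$ of indices and $\delta\in(0,1)$, write
$$g_S=\sum_{i\in S}g_i,\qquad G_S=\sum_{i\in S}x_ix_i^\top,\qquad T_S={\rm Tr}\,G_S,\qquad A_S=G_S+\delta T_SI.$$
Assume that all $x_i\neq0$ and that $d=\min_i|\hat\varepsilon_i|/\|x_i\|>0$. Note that $t_j\le\|Z_j\|/d$.

The first lemma shows that an accurate distribution cannot rely on heavily weighted draws.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\alpha\le0.05$, $0<\gamma\le c_0d$ and $P^*(\|b\|>\gamma)\le\alpha$. Then there is a nonempty subset $S$ of the support of $\pi$ such that*
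$$\pi(S)^r\ge1-\sqrt{2\alpha}-3\alpha-C_0\gamma/d\ge\tfrac12,\qquad \max_{i\in S}\|g_i\|/\lambda_i\le C_0\gamma T_S.$$

PROOF. Make $r+1$ draws, keeping the weights $1/\lambda_i$, and let $V_+,T_+$ be the corresponding sums. Call $j$ *good* if deleting draw $j$ leaves a sample with $\|b\|\le\gamma$. For a good $j$ we have $\|V_+-Z_j\|\le\gamma T_+$.

Generate the draws from independent uniform variables $U_j$ in such a way that $\|Z_j\|$ is nonincreasing in $U_j$. Let $j_0$ be the index of the smallest $U_j$. By symmetry and the Cauchy–Schwarz inequality,
$$P^*(j_0\text{ is not good})=(r+1)E^*\Big(1[\|b\|>\gamma]\min_{j\le r}U_j\Big)\le\sqrt{2\alpha}.$$
By Markov's inequality, at least two thirds of the indices are good with probability at least $1-3\alpha$.

Suppose that both favorable events occur and that $m=\|Z_{j_0}\|>8\gamma T_+$. Put $v=Z_{j_0}/m$. Then $v^\top Z_j\ge3m/4$ for good $j$, and $v^\top Z_j\ge-m$ for every $j$. Hence $v^\top V_+\ge(r+1)m/6$. For $r\ge6$ this contradicts $\|V_+\|\le9m/8$. For $r\le5$, all indices are good with probability at least $1-6\alpha$, and then $v^\top V_+\ge3m/2$ gives the same contradiction. In either case the event
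$$\mathcal E=\{\max_j\|Z_j\|\le8\gamma T_+\}$$
has probability at least $1-\theta$, where $\theta=\sqrt{2\alpha}+3\alpha<0.47$.

Let $w$ be a median of $T_+$, and put
$$S=\{i:\ \lambda_i>0,\ \|g_i\|/\lambda_i\le64\gamma w\},\qquad\eta=64\gamma/d.$$
Let $N$ count the draws outside $S$, and let $T'$ be the contribution to $T_+$ of the draws in $S$. On $\mathcal E\cap\{T_+\le8w\}$ we have $N=0$. Therefore $e^{-E^*N}\ge P^*(N=0)\ge0.03$, and so $E^*N\le4$.

The summands of $T'$ are at most $\eta w$, so ${\rm Var}^*T'\le\eta wE^*T'$. Also $P^*(T'\le w)\ge1/2$. For $\eta<1/4$, Chebyshev's inequality gives first $E^*T'\le2w$ and then $P^*(T'>4w)\le\eta/2$.

On $\mathcal E$, every $t_j$ is at most $\eta T_+/8$. If also $N\le4/\eta$ and $T'\le4w$, then $T_+\le4w+T_+/2$. This gives $T_+\le8w$, and hence $N=0$. Consequently
$$P^*(N>0)\le\theta+2\eta\le0.48$$
for $c_0$ small enough, which proves the first assertion.

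It also follows that $P^*(T'\ge w)\ge0.02$. Thus $w\le50E^*T'\le100T_S$, which proves the second assertion. □

**Lemma 2.**

(a) *For each $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. If ${\rm Risk}(\pi)\le\epsilon^2$ and $0<\epsilon\le c(\delta)\min(1,d)$, then some nonempty $S$ satisfies*
$$\max\Big\{\|A_S^{-1}g_S\|,\ \frac1{\sqrt r}\sum_{i\in S}\|A_S^{-1}g_i\|\Big\}\le(1+\delta)\epsilon.$$

(b) *If $P^*(\|b\|>\epsilon)\le0.05$ and $0<\epsilon\le c_0d$, then some nonempty $S$ satisfies*
$$\max\Big\{\|g_S\|,\ \frac1{\sqrt r}\sum_{i\in S}\|g_i\|\Big\}\le C\epsilon T_S,$$
*where $C$ depends only on $p$.*

PROOF. Apply Lemma 1, with $\gamma=\epsilon/\sqrt\alpha<1$ and a small $\alpha$ in (a), and with $\gamma=\epsilon$ in (b). Condition on all $r$ draws lying in $S$, an event of probability $q\ge1/2$. A common factor in the weights does not change $b$, so this amounts to sampling from $\pi'=\pi(\cdot\mid S)$.

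From now on work under $\pi'$, with its own weights. Then $\|Z_j\|\le C_0\gamma T_S$, $E^*V=g_S$ and $E^*G=G_S$. For any matrix $B$,
$$E^*\|BV\|^2=\Big(1-\frac1r\Big)\|Bg_S\|^2+\sum_{i\in S}\frac{\|Bg_i\|^2}{r\pi_i'}\ \ge\ \max\Big\{\|Bg_S\|^2,\ \frac1r\Big(\sum_{i\in S}\|Bg_i\|\Big)^2\Big\},\tag{4}$$
by the Jensen and Cauchy–Schwarz inequalities.

(a) We have ${\rm Risk}(\pi')\le\epsilon^2/q$ and
$$E^*\|G-G_S\|^2\le\sum_{i\in S}\frac{\|x_i\|^4}{r\pi_i'}\le\frac{C_0\gamma}{d}\,T_S^2.$$
Let $\mathcal B$ be the event that $\|G-G_S\|>\delta^2T_S/2$ or $\|b\|>1$. Then
$$P^*(\mathcal B)\le\frac{4C_0\gamma}{d\delta^4}+2\epsilon^2.$$
Outside $\mathcal B$ we have $\|A_S^{-1}V\|=\|A_S^{-1}Gb\|\le(1+\delta/2)\|b\|$.

Put $Q=E^*\|A_S^{-1}V\|^2$. The independent summands of $A_S^{-1}V$ have norms at most $C_0\gamma/\delta$. Expanding the fourth moment gives $E^*\|A_S^{-1}V\|^4\le C(Q+\gamma^2/\delta^2)^2$. Hence
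$$Q\le\frac{(1+\delta/2)^2\epsilon^2}{q}+C\,P^*(\mathcal B)^{1/2}\Big(Q+\frac{\epsilon^2}{\alpha\delta^2}\Big).$$
Choose first $\alpha$ and then $c(\delta)$ small. Then $q$ is close to one and $P^*(\mathcal B)$ is as small as required, so $Q\le(1+\delta)^2\epsilon^2$. Now apply (4).

(b) Each of the events $\|b\|>\epsilon$ and $T>10T_S$ has probability at most $0.1$. Thus $P^*(\|V\|\le10\epsilon T_S)\ge0.8$. Let $s$ be the standard deviation of a coordinate of $V$. The summands are bounded by $C_0\epsilon T_S$, so the Berry–Esseen inequality gives $0.8\le C\epsilon T_S/s$ whenever $s>0$. Chebyshev's inequality then bounds the mean of that coordinate by $C\epsilon T_S$. Hence $E^*\|V\|^2\le C\epsilon^2T_S^2$, and (4) applies with $B=I$. □

## 5 Proof for the minimum risk

In Sections 5.1–5.3 we assume (M1)–(M2), $r\to\infty$ and $\log r=o(\sqrt n)$. Put
$$k=\frac p2\log r,\qquad u=\frac{k}{nf(0)},\qquad z_i=\frac{\hat\varepsilon_i}{u},\qquad\sigma_S=\sum_{i\in S}z_ix_i.$$
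Thus $r^{-p/2}=e^{-k}$. The positive constants $c,C$ do not depend on $n$.

### 5.1 The small residuals

Let $\tau_n=k/\sqrt n\to0$. Call a Borel set $\mathcal A_n\subset\mathbb R^n$ *local* if membership of $v$ in it depends only on $\{(i,v_i):|v_i|\le\tau_n\}$. In the scale of the $z_i$, this window contains $[-Ck,Ck]$ for each fixed $C$ and all large $n$.

**Lemma 3.** *Let $\mathcal A_n$ be local. Suppose that $P(\varepsilon-X\theta_n\in\mathcal A_n)\to0$ for every nonrandom sequence $\theta_n=O(n^{-1/2})$. Then $P(\hat\varepsilon\in\mathcal A_n)\to0$.*

PROOF. We use the geometric Brascamp–Lieb inequality of Ball (1989)[2]. It states that if unit vectors $w_i$ in a Euclidean space and numbers $c_i>0$ satisfy $\sum c_iw_iw_i^\top=I$, then
$$\int\prod_i\psi_i(w_i^\top v)^{c_i}dv\le\prod_i\Big(\int\psi_i\Big)^{c_i}$$
for nonnegative integrable functions $\psi_i$.

Let $E\subset\mathbb R^m$ be an affine subspace of codimension $p$. Suppose that the coordinate vectors have projections on its direction space of squared lengths $c_i>0$. Then $\sum(1-c_i)=p$. For probability densities $f_i\le B_0$, apply the inequality to shifts of $\psi_i(t)=f_i(\sqrt{c_i}\,t)^{1/c_i}$. Since $-c\log c\le1-c$, we obtain
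$$\int_E\prod_if_i(v_i)\,dv\le\prod_ic_i^{-c_i/2}B_0^{1-c_i}\le(2B_0)^p.\tag{5}$$
Bounds of this kind are due to Rudelson and Vershynin (2015)[13] and Livshyts, *et al.* (2016)[10].

Write $\varepsilon=\hat\varepsilon+X\hat\theta$, where $\hat\theta=O_P(n^{-1/2})$. Because $f$ is bounded, $\mathcal I=\{i:|\hat\varepsilon_i|\le\tau_n\}$ has $o_P(n)$ elements. We may therefore restrict attention to $\|\hat\theta\|\le Bn^{-1/2}$, with $B$ large and fixed, and to sets $\mathcal I$ with $X_{\mathcal I^c}^\top X_{\mathcal I^c}\succeq X^\top X/2$.

The joint density of $(\hat\varepsilon,\hat\theta)$ on $\ker X^\top\times\mathbb R^p$ is
$$\det(X^\top X)^{1/2}\prod_if(v_i+x_i^\top\theta).$$
For fixed $\theta$ and $\mathcal I$, integration over $\ker X^\top$ can be written as
$$\Big(\frac{\det X^\top X}{\det X_{\mathcal I^c}^\top X_{\mathcal I^c}}\Big)^{1/2}\int dv_{\mathcal I}\int_{\{X_{\mathcal I^c}^\top v_{\mathcal I^c}=-X_{\mathcal I}^\top v_{\mathcal I}\}}dv_{\mathcal I^c}.$$
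To see this, solve for $p$ coordinates in $\mathcal I^c$ and use Fubini's theorem. The prefactor is at most $2^{p/2}$.

The indicator of $\mathcal A_n$ is constant in the inner integral. The leverage scores of $X_{\mathcal I^c}$ are $O(1/n)$, so (5) applies to the normalized versions of $f(v_i+x_i^\top\theta)1[|v_i|>\tau_n]$. It bounds the inner integral of their unnormalized product by
$$(4\|f\|_\infty)^p\prod_{i\notin\mathcal I}P(|\varepsilon_i-x_i^\top\theta|>\tau_n).$$
Integrate over $v_{\mathcal I}$, sum over $\mathcal I$, and integrate over $\theta$. The restricted probability is at most
$$CB^p\sup_{\|\theta\|\le Bn^{-1/2}}P(\varepsilon-X\theta\in\mathcal A_n),$$
which tends to zero. □

To prove that a local event holds w.h.p., we may therefore use the *independent model* $z_i=(\varepsilon_i-x_i^\top\theta_n)/u$. In this model, each $z_i$ has density $(1+o(1))k/n$ uniformly on the window, and at most $Ck/n$ everywhere.

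Let $\bar z_i$ be $z_i$ rounded toward zero to a multiple of $1/k$. We record four facts about the independent model.

**(F1)** Let $\psi$ be $\nu$-almost everywhere continuous, with $|\psi(x,z)|\le Ce^{-c|z|}$. Then
$$k^{-1}\sum_i\psi(x_i,\bar z_i)\to\int\psi\,d\nu\quad\text{in probability},$$
because the mean converges and the variance is $O(1/k)$. By (F1) and a union bound, for each fixed $s>0$, w.h.p.
$$\#\{i:|z_i|\le s\}\le3sk,\qquad\min_i|z_i|\ge r^{-1/4}.\tag{6}$$
These events are local, so (6) also holds for the true residuals.

**(F2)** Given $R,\zeta>0$, there is $c>0$ such that the following holds w.h.p. Every set $S$ with at least $\zeta k$ indices satisfying $|\bar z_i|\le R$ has $\lambda_{\min}(G_S)\ge ck$. Moreover, $p$ of these indices have rows whose determinant is at least $c$ in absolute value.

Indeed, (M1) and compactness give $\sup_{\|v\|=1}\mu\{|v^\top x|\le s\}\to0$ as $s\to0$. Apply (F1) on a finite net of directions. For small $s$, w.h.p. every unit vector $v$ has at most $\zeta k/2$ indices with $|\bar z_i|\le R$ and $|v^\top x_i|\le s$. This gives the eigenvalue bound, and the Cauchy–Binet formula gives the determinant bound.

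**(F3)** Given all the $\bar z_i$, the $z_i$ are independent, and those with $|\bar z_i|\le Ck$ have densities at most $2k$. Consider a signed sum $\sum_{i\in S}\pm z_ix_i$ over a nonempty set of such indices. It falls in a given ball of radius $\rho$ with conditional probability at most $Ck\rho$. If $S$ contains $p$ indices as in (F2), the bound improves to $C(k\rho)^p$.

**(F4)** Fix $s,t>0$ and $R\ge0$. W.h.p. the number of subsets $S$ of $\{i:|\bar z_i|\ge R\}$ with $\sum_{i\in S}|\bar z_i|\le sk$ is at most
$$e^{tsk}\prod_{|\bar z_i|\ge R}(1+e^{-t|\bar z_i|})\le\exp\{k(ts+3e^{-tR}/t)\}.$$
The last inequality follows from (F1).

### 5.2 The lower bound

Fix $D\ge1$. Call a nonempty set $S$ *balanced* if
$$\sum_{i\in S}|z_i|\le D|S|,\qquad\|\sigma_S\|\le D|S|r^{-1/2}.$$

**Lemma 4.** *Let $\zeta=1/(48p^2D)$.*

(a) *W.h.p. every balanced set has $\zeta k\le|S|\le12Dk$.*

(b) *Let $a<\kappa$. For every sufficiently small fixed $\delta>0$, w.h.p. every balanced set satisfies $\sum_{i\in S}|z_i|\,\|A_S^{-1}x_i\|>a$.*

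PROOF. At least half of the indices of a balanced set have $|z_i|\le2D$. By (6), w.h.p. all balanced sets satisfy
$$|S|\le12Dk,\qquad\sum_{i\in S}|z_i|\le12D^2k,\qquad\|\sigma_S\|\le12D^2kr^{-1/2}.\tag{7}$$
Such sets lie in the window. The remaining assertions are therefore local, and we use the independent model.

(a) Apply (F4) with $R=0$, $s=D\zeta$ and $t=12p$. W.h.p. at most $e^{k/(2p)}$ sets have $|S|\le\zeta k$ and $\sum_S|\bar z_i|\le D|S|$. By (F3), each is balanced with conditional probability at most $Ck^2e^{-k/p}$. A union bound proves (a).

(b) Let $\mathcal C$ be the family of sets with
$$\zeta k\le|S|\le12Dk,\qquad\sum_{i\in S}|\bar z_i|\le D|S|,\qquad\sum_{i\in S}|\bar z_i|\,\|A_S^{-1}x_i\|\le a.$$
This family is determined by the $\bar z_i$, and w.h.p. it contains every balanced set that violates (b). By (F2), w.h.p. all its members have $\lambda_{\min}(G_S)\ge ck$. By (F3), each is then balanced with conditional probability at most $Ck^{2p}e^{-k}$. It suffices to show that $|\mathcal C|\le e^{(1-c')k}$ w.h.p., for some $c'>0$.

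Fix a large $R$. Partition $[-2K,2K]^p\times(-R,R)$ into finitely many cells with diameters at most $1/R$ and $\nu$-null boundaries. On each cell, let $\phi_S$ be the fraction of its points $(x_i,\bar z_i)$ that belong to $S$. Set $\phi_S=0$ on empty cells and outside the partition.

At most $Ck/R$ indices of any $S\in\mathcal C$ have $|\bar z_i|\ge R$. By (F1) applied to the cells, uniformly over $\mathcal C$,
$$\|A_S/k-M_{\phi_S}\|\le C(\delta+1/R)+o_P(1).$$
Here and below, $C$ does not depend on $\delta$ or $R$. The eigenvalue bound gives the same estimate for the inverses when $\delta+1/R$ is small.

On a cell, the oscillation of $|z|\,\|M_{\phi_S}^{-1}x\|$ is at most $C(1+|z|)/R$. Also $\sum_S(1+|\bar z_i|)\le Ck$. Therefore
$$\kappa H(\phi_S)\le J(\phi_S)\le a+C(\delta+1/R)+o_P(1).$$

There are only $k^{O(1)}$ possible functions $\phi_S$. The inequality $\binom Nm\le e^{Nh(m/N)}$ shows that each allows at most $\exp\{k(H(\phi_S)+o_P(1))\}$ choices of the indices with $|\bar z_i|<R$. Count the choices of the remaining indices by (F4), with $t=R^{-1/2}$. For large $R$ this gives
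$$k^{-1}\log|\mathcal C|\le a/\kappa+C(\delta+R^{-1/2})+o_P(1).$$
The right side is bounded away from one when $\delta$ is small and $R$ is large. □

PROOF (of the lower bound in Theorem 1). Fix $0<a<a'<\kappa$. Suppose that some $\pi$ has ${\rm Risk}(\pi)\le\epsilon^2$, where $\epsilon=au/\sqrt r$. We have $\epsilon\to0$, and (6) gives $\epsilon/d\le Cr^{-1/4}$ w.h.p. For any fixed $\delta$, Lemma 2(a) therefore gives a set $S$ with
$$\|A_S^{-1}\sigma_S\|\le(1+\delta)ar^{-1/2},\qquad\sum_{i\in S}|z_i|\,\|A_S^{-1}x_i\|\le(1+\delta)a.$$
Since $\|A_S\|\le2K^2|S|$, this set is balanced with $D=\max(1,4aK^3)$. For small $\delta$, this contradicts Lemma 4(b) applied to $a'$. Hence $\mathcal R(r,0)\ge a^2u^2/r$ w.h.p. □

### 5.3 The construction

**Lemma 5.** *Let $a>\kappa$. W.h.p. there is a distribution $\pi$ supported on at most $Ck$ points, each of probability at least $c/k$, and an event $\mathcal D$ for the draws, such that*
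$$P^*(\mathcal D^c)\le Ce^{-cr},\qquad E^*(\|b\|^21_{\mathcal D})\le a^2u^2/r.$$

PROOF. Choose a profile with $J/H<a$. Dilating the variable $z$ multiplies $J$ and $H$ by the same factor, so we may arrange that $H>1$ and $J<a$. Symmetrizing in $z$ preserves $M_\phi$ and $J$, and does not decrease $H$. After an $L^1(\nu)$ approximation, we may take $\phi$ continuous and even in $z$. Write $M=M_\phi$.

We claim that for each fixed $\zeta>0$, w.h.p. there is a set $S$ with
$$|S|\le Ck,\quad\|\sigma_S\|\le r^{-1/2},\quad\|G_S/k-M\|\le\zeta,\quad\sum_{i\in S}|z_i|\,\|M^{-1}x_i\|\le(J+\zeta)k,\tag{8}$$
where $C$ depends only on the profile. The last inequality places $S$ in the window. The claim is therefore local, and we prove it in the independent model.

Choose $p$ disjoint balls centered at linearly independent points of the support of $\mu$. Make them so small that any $p$ vectors, one from each ball, have determinant bounded away from zero. Reserve $\lceil n/\sqrt k\rceil$ indices with covariates in each ball, chosen nonrandomly. Only $o(n)$ indices are reserved, so (F1)–(F3) hold for the others.

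*Step 1: many subsets with the chosen profile.* Given the unreserved $\bar z_i$, include each unreserved index independently with probability $\phi(x_i,\bar z_i)$. W.h.p. at most $Ck$ of these probabilities are positive.

Apply (F1) and Chebyshev's inequality. There is a nonrandom sequence $\eta_n\to0$, with $\eta_n\ge k^{-1/2}$, such that w.h.p. the following hold with conditional probability at least $1/2$:
$$\|G_S/k-M\|\le\eta_n,\qquad\sum_{i\in S}|\bar z_i|\,\|M^{-1}x_i\|\le(J+\eta_n)k,\qquad\Big\|\sum_{i\in S}\bar z_ix_i\Big\|\le\eta_nk,$$
and the outcome $S$ has conditional probability at most $e^{-(H-\eta_n)k}$. The third bound uses the evenness of $\phi$. The last uses that the negative log probability has mean $\sum_ih(\phi(x_i,\bar z_i))$ and variance $O(k)$.

At least $e^{(H-\eta_n)k}/2$ sets therefore satisfy the three displayed bounds. Among subsets of $Ck$ indices, a Hamming ball of radius $\zeta'k$ has at most $e^{Ckh(\zeta'/C)}$ elements. Since $H>1$, for a small fixed $\zeta'$ we can greedily select a family $\mathcal F$ of $\lceil e^k\rceil$ of these sets whose pairwise symmetric differences have size at least $\zeta'k$.

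The family $\mathcal F$ depends only on the unreserved $\bar z_i$. Rounding changes $\sigma_S$ by $O(1)$. Thus every $S\in\mathcal F$ has $\|\sigma_S\|\le\ell-1$, where $\ell=2\eta_nk=o(k)$.

*Step 2: their sums cover a large volume.* Let $U$ be the union of the balls with centers $-\sigma_S$, $S\in\mathcal F$, and radius $\rho=r^{-1/2}$. By (F2) and (F3), two distinct balls intersect with conditional probability at most $Ck^pe^{-k}$. By Markov's inequality, w.h.p. there are at most $k^{p+1}e^k$ ordered intersecting pairs, including the diagonal pairs.

Apply the Cauchy–Schwarz inequality to the sum of the indicators of the balls. It gives
$${\rm vol}(U)\ge c\,\frac{(e^k\rho^p)^2}{k^{p+1}e^k\rho^p}=ck^{-p-1}.$$
The set $U$ lies in the ball of radius $\ell$ about zero.

*Step 3: a bounded number of reserved points reaches $U$.* Let $B$ be a large constant. W.h.p. each reserved group has at least $\sqrt k$ indices with $|z_i|\le B\ell$. Condition on which indices these are, and on all the unreserved data. Their $z_i$ are independent, with densities within a factor two of the uniform density on $[-B\ell,B\ell]$.

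Put $m=4p+3$ and $N_0=\lfloor\sqrt k/m\rfloor$. Form $mN_0$ disjoint $p$-tuples, each with one index from every group. Denote their sums $\sum z_ix_i$ by $Y_{j,l}$, where $j\le m$ and $l\le N_0$. These vectors are independent and have densities at most $C\ell^{-p}$. For $B$ large enough, their densities are at least $c\ell^{-p}$ on the ball of radius $2\ell$.

Each sum $Y_{1,l_1}+\dots+Y_{m,l_m}$ therefore has density between $c\ell^{-p}$ and $C\ell^{-p}$ on the ball of radius $\ell$. For the lower bound, restrict the first $m-1$ summands to have norms at most $\ell/m$.

Let $N$ count the tuples $(l_1,\dots,l_m)$ whose sum lies in $U$, and put $q={\rm vol}(U)\ell^{-p}\ge ck^{-2p-1}$. Then
$$EN\ge cN_0^mq\ge c\sqrt k.$$
Two distinct tuples both succeed with probability at most $Cq^2$. To see this, condition on everything except their two summands in a position where they differ. Tuples with no common summand are independent, and at most $mN_0^{2m-1}$ ordered pairs have a common summand. Hence
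$$\frac{{\rm Var}\,N}{(EN)^2}\le\frac1{EN}+\frac C{N_0}\to0.$$

Thus w.h.p. adding $mp$ reserved indices to some member of $\mathcal F$ gives $\|\sigma_S\|\le r^{-1/2}$. These indices contribute $O(1)$ to $G_S$ and $O(\ell)=o(k)$ to $\sum_S|z_i|$. This proves (8).

*Step 4: the distribution.* Return to the true residuals, and take $S$ as in (8). Put
$$\pi_i\propto s_i:=|z_i|\,\|M^{-1}x_i\|+\zeta\quad(i\in S),\qquad\pi_i=0\quad(i\notin S).$$
Then $\sum_Ss_i\le(J+C\zeta)k$, and $\pi_i\ge c_\zeta/k$ on $S$.

The matrix $G/k$ is an average of $r$ independent bounded matrices with mean $G_S/k$. By Hoeffding's inequality, the event $\mathcal D=\{\|G/k-M\|\le2\zeta\}$ has the required probability. On $\mathcal D$, for small $\zeta$, we have $\|b\|\le(1+C\zeta)\|M^{-1}V\|/k$. Finally,
$$E^*\|M^{-1}V\|^2\le u^2\Big\{\|M^{-1}\sigma_S\|^2+\frac1r\Big(\sum_{i\in S}s_i\Big)^2\Big\}\le\frac{u^2}r\{C+(J+C\zeta)^2k^2\}.$$
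Since $J<a$, a sufficiently small $\zeta$ proves the lemma. □

PROOF (of the upper bound in Theorem 1). Since $r/\log n\to\infty$, we have $e^{-cr}=o(u^2/r)$. Lemma 5 therefore gives ${\rm Risk}(\pi)\le(a^2+o(1))u^2/r$ w.h.p., for every $a>\kappa$.

Now let $0\le L\le1/2$. Give each point outside the support $S$ probability $L/n$, and multiply the probabilities on $S$ by $1-L|S^c|/n$. Since $k=o(n)$, the resulting distribution $\pi^L$ has all its probabilities at least $L/n$. Given that every draw lies in $S$, the law of $b$ is unchanged. Hence
$${\rm Risk}(\pi^L)\le{\rm Risk}(\pi)+rL.\tag{9}$$
Letting $L\downarrow0$ proves the assertion about positive distributions. □

### 5.4 The constant

PROOF (of Proposition 1). Let $s$ minimize $F(s)/s$, so that $F'(s)=\omega$ and $F(s)=s\omega$. The function $\phi=(1+e^{|z|-s})^{-1}$ satisfies
$$\int\phi\,dz=2\omega,\qquad\int|z|\phi\,dz=2F(s),\qquad\int h(\phi)\,dz=4F(s)-2s\omega=2F(s).$$
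It has $M_\phi=2\omega\Gamma$. Its truncations to bounded intervals give the upper bound.

For an arbitrary profile and any $t>0$, the variational formula for the entropy gives
$$h(\phi)\le\log(1+e^{s-t|z|})+(t|z|-s)\phi.$$
Integrating over $z$ and minimizing over $t$, we get, for each $x$,
$$\int\{h(\phi)+s\phi\}\,dz\le\Big(8F(s)\int|z|\phi\,dz\Big)^{1/2}.$$
Put $m=\int\phi\,d\nu$. Integrating over $x$ and using the Cauchy–Schwarz inequality,
$$4smH\le(H+sm)^2\le8F(s)\,J\int\|M_\phi^{-1}x\|^{-1}d\mu.$$
The last integral is at most $K\|M_\phi\|\le K^3m$, which gives the general lower bound.

In the special case, use $\|M_\phi^{-1}x\|^{-1}\le x^\top M_\phi x/\|x\|^3$. The integral is then at most ${\rm Tr}(M_\phi)/p^{3/2}=m/\sqrt p$, and the two bounds agree. □

## 6 Proof for truncation

By (M1)–(M2), $\max_i|\hat\varepsilon_i-\varepsilon_i|=o_P(1)$. Every subsequence therefore has a further subsequence along which, almost surely,
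$$\frac1n\sum_i\|\Gamma^{-1}g_i\|\to a_0,\qquad\frac1n\sum_i\hat\varepsilon_i^2=O(1),\qquad\frac1n\sum_i\delta_{\hat\varepsilon_i}\Rightarrow f(t)\,dt.\tag{10}$$

**Lemma 6.** *Fix a data sequence satisfying (M1) and (10), and let $r\to\infty$. Let $\pi=\pi_n$ satisfy $\min_i\pi_i\ge L/n$ and $r\,{\rm Risk}(\pi)=O(1)$.*

(a) *If $\#\{i:\lambda_i\le B\sqrt r/n\}=o(n)$ for every fixed $B$, then $\liminf r\,{\rm Risk}(\pi)\ge a_0^2$.*

(b) *Otherwise, there is $c>0$ such that ${\rm Risk}(\pi)\ge c\,rL$ along a subsequence.*

PROOF. The sequence $\sqrt r\,b$ is tight, and $E^*T\le K^2n$. Hence $W=\sqrt r\,V/n$ is tight. It is a sum of $r$ i.i.d. vectors, each equal to $\xi_i=\sqrt r\,g_i/(n\lambda_i)$ with probability $\pi_i$. Let $\chi$ be their characteristic function.

By tightness, there is $s>0$ such that $|\chi(v)^r-1|\le1/2$ for $\|v\|\le s$ and all large $n$. Taking continuous logarithms on this ball gives $|r\log\chi(v)|\le\log2$, and so $|\chi(v)-1|\le2/r$. Averaging $r(1-{\rm Re}\,\chi(v))$ over the ball yields
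$$\sum_{i:\lambda_i>0}\lambda_i\min(1,\|\xi_i\|^2)\le C.\tag{11}$$

(a) Choose $B_n\to\infty$ so slowly that
$$S=\{i:\ \lambda_i>B_n\sqrt r/n,\ |\hat\varepsilon_i|\le\sqrt{B_n}\}$$
has $n-o(n)$ elements. The contribution of $S$ to $G/n$ has mean $\Gamma+o(1)$, and its entries have variances at most $K^4/(B_n\sqrt r)$. The remaining contribution has expected trace $o(1)$. Thus $G/n\to\Gamma$ in $P^*$-probability.

We have $\max_S\|\xi_i\|\to0$. By (11), the matrices $\Sigma_n=\sum_S\lambda_i\xi_i\xi_i^\top$ are bounded. Pass to a subsequence along which $r\,{\rm Risk}(\pi)$ tends to its lower limit, $\Sigma_n\to\Sigma$ and $W\Rightarrow W_\infty$. For $\|v\|\le s$,
$$|\chi(v)|^r\le\exp\{-r(1-{\rm Re}\,\chi(v))+2/r\}\le\exp\{-v^\top\Sigma v/2+o(1)\}.$$
Since $\cos t\ge1-t^2/2$, it follows that
$$1-\tfrac12E(v^\top W_\infty)^2\le\exp(-v^\top\Sigma v/2).$$
Letting $v\to0$ along rays gives $E(v^\top W_\infty)^2\ge v^\top\Sigma v$ for all $v$.

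Now $\sqrt r\,b\Rightarrow\Gamma^{-1}W_\infty$. Fatou's lemma and the Cauchy–Schwarz inequality give
$$\lim r\,{\rm Risk}(\pi)\ge{\rm Tr}(\Gamma^{-1}\Sigma\Gamma^{-1})=\lim\frac r{n^2}\sum_{i\in S}\frac{\|\Gamma^{-1}g_i\|^2}{\lambda_i}\ge\lim\Big(\frac1n\sum_{i\in S}\|\Gamma^{-1}g_i\|\Big)^2.$$
The last limit equals $a_0^2$ by (10).

(b) We may assume that $L>0$. By (10), along a subsequence at least $cn$ indices have $\lambda_i\le B\sqrt r/n$ and $|\hat\varepsilon_i|\ge c$. For these indices $\|\xi_i\|$ is bounded below. By (11), their $\lambda_i$ have a bounded sum. At least half of them therefore have $\lambda_i\le C/n$. Call this set $\mathcal T$. It satisfies
$$c\,rL\le r\pi(\mathcal T)\le C.$$

The first $r-1$ draws avoid $\mathcal T$ with probability at least some $c_1>0$. Their contribution to $V$ is $o_{P^*}(n)$, because $W$ is tight and (11) makes its last summand tight. For a large constant $C_1$, their contribution to $T$ exceeds $C_1n$ with probability at most $c_1/3$. Consequently, there is $\eta_n\to0$ such that, with probability at least $c_1/3$, these draws avoid $\mathcal T$ and satisfy
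$$\Big\|\sum_{j<r}Z_j\Big\|\le\eta_nn,\qquad\sum_{j<r}t_j\le C_1n.$$

Suppose in addition that the last draw is some $i\in\mathcal T$. Since $1/\lambda_i\ge n/C$, we obtain $\|V\|\ge c/\lambda_i$ and $T\le C/\lambda_i$. Hence $\|b\|\ge c$.

The $r$ possible positions of the single draw from $\mathcal T$ give disjoint events. Therefore ${\rm Risk}(\pi)\ge c\,r\pi(\mathcal T)\ge c\,rL$. □

PROOF (of Theorem 2). For the lower bounds, work along subsequences on which (10) holds almost surely.

If $r^2L\to\infty$ and $r\,{\rm Risk}(\pi)$ is bounded, then case (b) of Lemma 6 is impossible. Applying case (a) to nearly optimal distributions gives the lower bound in part 2. The distribution $\hat\pi_2$ satisfies the counting condition in case (a) by (10), which gives part 3.

Lemma 6 also shows that $\mathcal R(r,L)/\min(1/r,rL)$ cannot tend to zero along a subsequence with $L>0$. Together with $\mathcal R(r,L)\ge\mathcal R(r,0)$ and Theorem 1, this proves the lower bound in part 1.

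For the upper bounds, put $\Gamma_n=X^\top X/n$ and use the mixture in part 2. Since $E^*V=X^\top\hat\varepsilon=0$,
$$E^*\|\Gamma_n^{-1}V/n\|^2\le\frac{(n^{-1}\sum_i\|\Gamma_n^{-1}g_i\|)^2}{(1-L')r}=\frac{a_0^2+o_P(1)}{(1-L')r}.$$
The matrix $G/n$ is an average of $r$ independent matrices with norms at most $K^2r^{1/4}$. For fixed $\zeta>0$, Hoeffding's inequality gives
$$P^*(\|G/n-\Gamma_n\|>\zeta)\le Ce^{-c\sqrt r}=o(1/r).$$
Letting $\zeta\downarrow0$, we get $r\,{\rm Risk}(\pi)\le(a_0^2+o_P(1))/(1-L')$. This completes part 2 and gives the upper bound $O_P(1/r)$ in part 1. The other upper bound in part 1 follows from Lemma 5 and (9). □

## 7 Proof for subsample sizes

PROOF (of Theorem 3). For the upper bound in part 1, take $r=\lceil C_1\Lambda_n^2\log^2\Lambda_n\rceil$. Then $k\sim p\log\Lambda_n$. Lemma 5, with $a=2\kappa$, gives w.h.p. a distribution such that
$$P^*(\|b\|>\epsilon_n)\le Ce^{-cr}+\frac{a^2u^2}{r\epsilon_n^2}=\frac{a^2p^2}{C_1f(0)^2}+o(1).$$
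This is less than $\alpha$ when $C_1$ is large.

For the lower bound, let $r_0=\lfloor c_1\Lambda_n^2\log^2\Lambda_n\rfloor$, and define $k,u,z_i$ using $r_0$. By (6), $\epsilon_n/d\to0$ in probability.

Suppose that some $r\le r_0$ and some $\pi$ attain MOE $\epsilon_n$ at level $1-\alpha$. Lemma 2(b) gives a nonempty set $S$, and its conclusion remains true when $r$ is replaced by $r_0$. Since $\epsilon_n\sqrt{r_0}/u\to f(0)\sqrt{c_1}/p$, we obtain
$$\sum_{i\in S}|z_i|\le C\sqrt{c_1}\,|S|,\qquad\|\sigma_S\|\le C\sqrt{c_1}\,|S|\,r_0^{-1/2},$$
where $C$ does not depend on $c_1$.

For small $c_1$, the set $S$ is balanced with $D=1$. At least half of its indices have $|z_i|\le2C\sqrt{c_1}$, so (6) gives $|S|\le12C\sqrt{c_1}\,k$ w.h.p. This contradicts Lemma 4(a) when $c_1$ is small enough. Hence $r_n(\epsilon_n,\alpha)>r_0$ w.h.p., which proves part 1.

For part 2, note that $r_n(\epsilon,\alpha)$ is nonincreasing in $\epsilon$. If $\Lambda_n\to\infty$ along a subsequence, apply part 1 with $\min(\Lambda_n,n)$ in place of $\Lambda_n$. It shows that $r_n(\epsilon_n,\alpha)\to\infty$ in probability along that subsequence.

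Conversely, suppose that $\Lambda_n$ is bounded, and let $B_n\to\infty$ be arbitrary. Part 1, applied with $\min(B_n^{1/3},n)$ in place of $\Lambda_n$, gives $r_n(\epsilon_n,\alpha)=o_P(B_n)$. Since $B_n$ may diverge arbitrarily slowly, $r_n(\epsilon_n,\alpha)=O_P(1)$. □
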